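# Lower complexity bounds for entrywise and spectral methods for the H-weighted nearest correlation matrix problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated proximal gradient (APG) method of Jiang, Sun and Toh solves the H-weighted nearest correlation matrix problem at the rate $O(1/k^2)$ through subproblems with Kronecker product weights. Since the objective is explicit and the feasible set is fixed, oracle lower bounds do not decide whether this rate can be improved. We study methods that work in rounds. A round first applies arbitrary entrywise functions and solves Newton-type linear systems exactly. It then computes any number of matrix products, matrix functions and exact solutions of Kronecker-weighted subproblems. Randomization and operations that depend on the numbering of the indices are excluded. For every $k$ we construct an instance of order $O(k^3)$, with weights 0 and 1, on which $k$ rounds leave an objective error of at least $R^2/(6400(k+1)^2)$, where $R$ is the distance from the data matrix to the solution set. When the order is unrestricted, we show that the worst-case iteration count of the APG method is asymptotically within a factor of six of the best in this class. For weights in $[\alpha,1]$ and unrestricted order, the best worst-case linear rate in the class is exactly $(1-\alpha)/(1+\alpha)$.

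**Keywords:** Lower complexity bound, Nearest correlation matrix, Accelerated proximal gradient method, Semismooth Newton method, Convex quadratic SDP

## 1 Introduction

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $\|\cdot\|$ for the Frobenius norm, $\circ$ for the Hadamard product, and $e$ for a vector of ones. Given $u,H\in\mathcal S^n$ with $0\le H_{ij}\le1$, the H-weighted nearest correlation matrix problem [6] is

$$(P)\qquad \min\Big\{f(x):=\tfrac12\|H\circ(x-u)\|^2 : x\in\Omega\Big\},\qquad \Omega=\{x\in\mathcal S^n:\operatorname{diag}(x)=e,\ x\succeq0\}.$$

Its optimal value is denoted by $f_*$, and the distance from $u$ to its solution set by $R$. With $\mathcal Q(x)=H\circ H\circ x$, we have $\nabla f(x)=\mathcal Q(x-u)$.

Problem (P) has been treated by an interior-point method [15] and by an augmented Lagrangian method with semismooth Newton steps [13]. Jiang, Sun and Toh [7] proposed an inexact APG method whose subproblems have the form

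$$\min\Big\{\langle g,x-y\rangle+\tfrac12\langle x-y,\mathcal H(x-y)\rangle : x\in\Omega\Big\}. \tag{1}$$

For $a,b\in\mathcal S^n$, let $(a\circledast b)(x)=(axb+bxa)/2$. The choice made in [7] is $\mathcal H=w\circledast w$, for which (1) can be solved by the semismooth Newton-CG method of [12]. With exact subproblems, $w=I$ and $x_0=u$, the error after $k$ iterations is at most $2R^2/(k+1)^2$.

There are several reasons to hope for a better rate. The matrix $w$ can be adapted to $H$ and to the iterates, and one Kronecker product can be replaced by a sum of them. The operator $\mathcal Q$ is diagonal, so any function of it is cheap to apply. One can also take Newton steps on (P) itself.

Our aim is to show that these devices, in any combination, do not improve the order of the bound. We define a set $\mathcal R_k$ of all matrices obtainable in $k$ rounds of such operations, and prove the following.

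- For each $k$ there is an instance with $n=O(k^3)$ and $H_{ij}\in\{0,1\}$ on which $f(x)-f_*\ge R^2/(6400(k+1)^2)$ for every positive semidefinite $x\in\mathcal R_k$.
- When $n$ is unrestricted, the worst case of the smallest value of $(f(x)-f_*)/R^2$ on $\mathcal R_k\cap\Omega$ lies between $1/(18(k+4)^2)$ and $2/(k+1)^2$.
- When $n$ is unrestricted and $\alpha\le H_{ij}\le1$ with $0<\alpha<1$, the worst-case distance from the solution to $\mathcal R_k$, divided by $R$, lies between $q^{k+1}$ and $(1+1/\alpha)q^k$. Here $q=(1-\alpha)/(1+\alpha)$.

These are the rates in Nesterov's lower bounds for gradient methods [9, Theorems 2.1.7 and 2.1.13], and our examples contain his tridiagonal quadratic in a hidden form. Oracle lower bounds are also known for affinely constrained problems [10], for proximal oracles [16] and for second-order oracles [1]. They rest on the algorithm's limited access to the problem, whereas in (P) the matrices $H$ and $u$ are given. Giselsson and Boyd [5] obtained the factor $q$ for Peaceman–Rachford splitting on strongly convex smooth problems, and proved their bounds tight for the Douglas–Rachford family. Our third result proves optimality of that factor in a much larger class of methods, on problem (P) alone.

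The closest work in technique comes from graph isomorphism. Lichter, Ponomarenko and Schweitzer [8] studied walk refinement, which alternates between entrywise functions and generation of a matrix algebra. They showed that it takes $\Theta(n)$ rounds on Fürer's graphs [4], which use the parity construction of Cai, Fürer and Immerman [3]. Our use of sign characters is derived from that construction. The restriction of an SDP to a subalgebra is standard in symmetry reduction; see [11]. Refinement algorithms have also been related to neural network solvers for linear SDP [14].

The round bounds in [4, 8] concern distinguishing graphs exactly. For our purpose, the matrices that are out of reach must carry a definite share of the solution of (P), and they must stay out of reach when linear systems are solved exactly. We achieve both by using the semidefinite constraint to pass an amplitude, almost without loss, from the edges of a complete bipartite graph to the edges of its complement.

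Section 2 defines the class of methods and records the upper bounds. Section 3 builds instances of (P) from layered networks and bounds the progress made in one round. Section 4 gives two networks and derives the results above.

## 2 A class of entrywise and spectral methods

An *entrywise map* sends $x^1,\dots,x^r\in\mathbb R^{n\times n}$ to the matrix with entries $\varphi(x^1_{ij},\dots,x^r_{ij})$, where $r$ and $\varphi:\mathbb R^r\to\mathbb R$ are arbitrary. Linear combinations and Hadamard products are examples.

**Scheme 1.** Set $\mathcal R_0=\{I,ee^T,H,u\}$. For $k=1,2,\dots$, round $k$ has two steps.

**Step 1.** Let $\mathcal L_k$ be the smallest set of matrices that contains $\mathcal R_{k-1}$ and is closed under entrywise maps, transposition, and the maps $x\mapsto axb$ with $a,b\in\mathcal R_{k-1}$.

**Step 2.** Let $\mathcal R_k$ be the smallest set that contains $\mathcal L_k$ and is closed under linear combinations, transposition, matrix products, the map $x\mapsto I\circ x$, and the solution of (1). In (1) we allow any positive definite $\mathcal H=\sum_{i=1}^r a_i\circledast b_i$, where $g,y,a_i,b_i$ are symmetric members of the set.

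We say that a method uses $k$ rounds if its output lies in $\mathcal R_k$. All scalars and all functions $\varphi$ may depend on the instance in any way. Thus line searches, restarts and parameter choices are free, even if they use knowledge of the solution.

**Remark 2.1.** The scheme does not supply random matrices, individual coordinate vectors, triangular factors, or a chosen basis of a multiple eigenspace. Methods whose output depends on such objects are not covered. Some restriction on the operations is necessary, because the solutions of our examples are given by explicit formulas.

### 2.1 Specialization to known methods

The spectral projectors of a symmetric matrix are polynomials in that matrix. Step 2 therefore provides all matrix functions, including inverses, square roots and the projection onto the positive semidefinite cone. We identify a multiplier $p\in\mathbb R^n$ with $\operatorname{Diag}(p)$.

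One iteration of the APG method of [7] takes one round, for any positive definite $w_k\in\mathcal R_k$. The extrapolation and the gradient belong to Step 1, and the subproblem belongs to Step 2. This remains true if the subproblem is solved inexactly by gradient or semismooth Newton-CG steps on its dual, since these use only matrix functions, products and diagonal parts.

For (P), the factor proposed in [7] is $w=\operatorname{Diag}(d)$ with $d_j=\max\{\epsilon,\max_iH_{ij}\}$. It lies in $\mathcal L_1$. Indeed, multiplying the indicator matrix of a value of $H$ on the left by $ee^T$ counts the occurrences of that value in each column, and $d_j$ is a function of these counts. The starting point used in [7], the projection of $u$ onto $\Omega$, lies in $\mathcal R_1$.

The next lemma accounts for Newton steps on (P).

**Lemma 2.1.** *Let $\mathcal T$ be a linear operator formed by sums and compositions of transposition, maps $x\mapsto h\circ x$ with $h\in\mathcal L_k$, and maps $x\mapsto axb$ with $a,b\in\mathcal R_{k-1}$. Then its pseudoinverse $\mathcal T^\dagger$ maps $\mathcal L_k$ into itself. The same holds for block operators with such blocks, acting on tuples of matrices.*

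*Proof.* The set $\mathcal L_k$ is a linear space. The adjoint $\mathcal T^*$ has the same form as $\mathcal T$, so both preserve $\mathcal L_k$. Finally, $\mathcal T^\dagger=\pi(\mathcal T^*\mathcal T)\mathcal T^*$ for some polynomial $\pi$. □

The usual generalized Jacobian of the projection onto the semidefinite cone has the form $x\mapsto\sum_{i,j}\omega_{ij}P_ixP_j$, where the $P_i$ are spectral projectors. Hence an exact semismooth Newton step in the augmented Lagrangian method of [13] takes one round. So does an exact interior-point Newton step with Nesterov–Todd scaling, as in [15].

**Lemma 2.2.** *Let $k\ge1$.*

*(a) Some $x\in\mathcal R_k\cap\Omega$ satisfies $f(x)-f_*\le2R^2/(k+1)^2$.*

*(b) Suppose that $\alpha\le H_{ij}\le1$ with $0<\alpha<1$. Let $x_*$ be the solution of (P) and $q=(1-\alpha)/(1+\alpha)$. Then some $x\in\mathcal R_k\cap\Omega$ satisfies $\|x-x_*\|\le(1+1/\alpha)q^kR$.*

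*Proof.* Part (a) is the bound of [2, Theorem 4.4] for the exact APG method with Lipschitz constant 1 and $x_0=u$.

For (b) we specialize the argument of [5]. Let $\Pi$ be the projection onto $\Omega$, and put $T_{ij}=(\alpha-H_{ij}^2)/(\alpha+H_{ij}^2)$, so that $|T_{ij}|\le q$. Consider

$$v_1=u,\qquad x_k=\Pi(v_k),\qquad v_{k+1}=u+T\circ(2x_k-v_k-u).$$

Then $x_k\in\mathcal R_k$. The point $v_*=x_*-\nabla f(x_*)/\alpha$ satisfies $\Pi(v_*)=x_*$ and is a fixed point of this iteration. Since $\Pi$ and $2\Pi-\mathrm{Id}$ are nonexpansive,

$$\|x_k-x_*\|\le q^{k-1}\|u-v_*\|\le q^{k-1}(1/\alpha-1)R=(1+1/\alpha)q^kR.\qquad\square$$

## 3 Analysis of the scheme on layered instances

A *network* consists of a finite set $V$ of nodes and a family of subsets of $V$, called *cells*. Each cell has a *level* in $\{0,\dots,N\}$. By a *pair* we mean a set of two distinct nodes. We require the following.

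**(N1)** Two distinct cells share at most two nodes, and every pair lies in at most two cells. A pair that lies in two cells is called a *joint*. These two cells have consecutive levels, and the joint is an *output* of the lower one and an *input* of the higher one.

**(N2)** Every pair that lies in exactly one cell is labelled *anchored* or *idle*. In each cell of positive level, the anchored pairs form a disjoint union of complete graphs.

**(N3)** Each node $v$ carries a group $\Gamma_v=\{\pm1\}^{d_v}$, and a character $\chi_v^C$ of $\Gamma_v$ for each cell $C\ni v$. Let $\chi_v^0$ be the trivial character, and let $\chi_v^J=\chi_v^C\chi_v^{C'}$ for each joint $J=C\cap C'$ containing $v$. At each node, all the characters $\chi_v^0,\chi_v^C,\chi_v^J$ are distinct.

Recall that a character of $\{\pm1\}^d$ is the product of a subset of the coordinates. We call a positive level a *barrier* if none of its cells contains an anchored pair.

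Our matrices are indexed by the disjoint union of the groups, so $n=\sum_v|\Gamma_v|$. The entries indexed by $\Gamma_v\times\Gamma_w$ form the *block* $(v,w)$. For a character $\chi$ of $\Gamma_v$, let $\hat\chi\in\mathbb R^n$ equal $\chi/\sqrt{|\Gamma_v|}$ on $\Gamma_v$ and zero elsewhere. These vectors form an orthonormal basis of $\mathbb R^n$. We put

$$E^s_{vw}=\hat\chi_v^s(\hat\chi_w^s)^T,$$

where $s$ is $0$, or a cell or joint containing $v$ and $w$. The case $v=w$ is allowed. By (N3), these matrices are orthonormal.

Fix $\alpha\in[0,1)$ and let $\lambda_\pm=(1\pm\alpha^2)/2$. The weight matrix $H$ is defined on the block $(v,w)$ as follows.

- If $\{v,w\}$ is a joint $J$, then $H_{ij}=\alpha$ when $\chi_v^J(i)\chi_w^J(j)=1$, and $H_{ij}=1$ otherwise.
- If $\{v,w\}$ is idle, then $H_{ij}=\alpha$.
- In all other cases, including $v=w$, we set $H_{ij}=1$.

On the block of a joint $J=C\cap C'=\{v,w\}$ we have $H_{ij}^2=\lambda_+-\lambda_-\chi_v^J(i)\chi_w^J(j)$. Therefore

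$$\mathcal Q(E^C_{vw})=\lambda_+E^C_{vw}-\lambda_-E^{C'}_{vw}. \tag{2}$$

Suppose that each cell $C$ is given a number $a_C\in(0,1]$ and a symmetric matrix $Z^C$, indexed by its nodes, such that

$$\begin{aligned}&Z^C\succeq0,\qquad Z^Ce=0,\\&Z^C_{vw}=\lambda_+a_C-\lambda_-a_{C'}\quad\text{if }\{v,w\}=C\cap C'\text{ is a joint},\\&Z^C_{vw}=\alpha^2a_C\quad\text{if }\{v,w\}\text{ is idle}.\end{aligned} \tag{3}$$

Let $D^C_{vw}=Z^C_{vw}$ if $v=w$ or $\{v,w\}$ is anchored, and let $D^C_{vw}=a_C$ otherwise. Define

$$x_*=\sum_Ca_C\sum_{v,w\in C}E^C_{vw}+\sum_v\Big(|\Gamma_v|-\sum_{C\ni v}a_C\Big)E^0_{vv},\qquad u=x_*-\sum_C\sum_{v,w\in C}D^C_{vw}E^C_{vw}. \tag{4}$$

For the rest of this section, (P) refers to these data $H$ and $u$. We first verify its solution, and then identify subspaces that the two steps of Scheme 1 cannot leave.

**Lemma 3.1.** *The matrix $x_*$ solves (P), and*

$$f(x)-f_*\ge\tfrac12\langle x-x_*,\mathcal Q(x-x_*)\rangle\qquad\text{for all }x\succeq0. \tag{5}$$

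*Moreover, $R^2\le\|u-x_*\|^2=\sum_C\|D^C\|^2$.*

*Proof.* By (N3), fewer than $|\Gamma_v|$ cells contain $v$. Thus (4) expresses $x_*$ as a nonnegative combination of the positive semidefinite matrices $\sum_{v,w\in C}E^C_{vw}$ and $E^0_{vv}$. Every diagonal entry of $E^s_{vv}$ on $\Gamma_v$ equals $1/|\Gamma_v|$, so $x_*\in\Omega$.

By (2), (3) and the definition of $H$,

$$z_*:=\mathcal Q(x_*-u)=\sum_C\sum_{v,w\in C}Z^C_{vw}E^C_{vw}.$$

Hence $z_*\succeq0$ and $\langle z_*,x_*\rangle=\sum_Ca_Ce^TZ^Ce=0$. It follows that

$$f(x)-f(x_*)=\langle z_*,x\rangle+\tfrac12\langle x-x_*,\mathcal Q(x-x_*)\rangle,$$

which gives optimality and (5). The last assertion follows from orthonormality. □

For $0\le\ell\le N$, we partition the basis vectors $\hat\chi$ into the following classes:

- the class $\{\hat\chi_v^0:v\in V\}$;
- a class $\{\hat\chi_v^J:v\in J\}$ for each joint $J$;
- a class $\{\hat\chi_v^C:v\in C\}$ for each cell $C$ of level at most $\ell$;
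- a class $\{\hat\chi_v^C:v\in K\}$ for each cell $C$ of level above $\ell$ and each connected component $K$ of its graph of anchored pairs;
- a singleton for each remaining vector.

Let $\mathcal V_\ell$ be the span of all $\xi\eta^T$ with $\xi$ and $\eta$ in the same class. Then

$$\mathcal R_0\subseteq\mathcal V_0\subseteq\mathcal V_1\subseteq\dots\subseteq\mathcal V_N.$$

To check the first inclusion, note that $I\in\mathcal V_0$, and that $ee^T$ and $H$ are combinations of the matrices $E^0_{vw}$ and $E^J_{vw}$. In $u$, the coefficient of $E^C_{vw}$ vanishes unless $v=w$ or $\{v,w\}$ is anchored.

**Lemma 3.2.** *Each $\mathcal V_\ell$ is closed under all the operations of Step 2.*

*Proof.* In the basis $\{\hat\chi\}$, the space $\mathcal V_\ell$ consists of all matrices that are block diagonal with respect to the classes. It is therefore closed under linear combinations, products and transposition.

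No class contains two vectors from the same node. Hence the block $(v,v)$ of any $x\in\mathcal V_\ell$ is a combination of matrices $\hat\chi\hat\chi^T$, and has constant diagonal. Thus $I\circ x$ is a combination of the identity matrices $I_v$ of the diagonal blocks, which belong to $\mathcal V_\ell$.

It remains to treat (1). The orthogonal projection onto $\mathcal V_\ell$ is $\mathcal P(x)=\sum_KP_KxP_K$, where $P_K$ projects onto the span of the class $K$. It preserves positive semidefiniteness. For $x\in\Omega$, the diagonal of $\mathcal P(x)$ is constant on $\Gamma_v$, and

$$\langle I_v,\mathcal P(x)\rangle=\langle I_v,x\rangle=|\Gamma_v|.$$

Hence $\mathcal P(\Omega)\subseteq\Omega$.

Let $\phi$ be the objective of (1), with $g,y,a_i,b_i\in\mathcal V_\ell$. The matrix $d=x-\mathcal P(x)$ is orthogonal to $g$ and to $\mathcal H(\mathcal P(x)-y)$, since both lie in $\mathcal V_\ell$. Therefore

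$$\phi(x)=\phi(\mathcal P(x))+\tfrac12\langle d,\mathcal H(d)\rangle.$$

As $\mathcal H$ is positive definite, the minimizer has $d=0$. □

For a barrier $\ell$, define

$$\mathcal W_\ell=\mathcal V_{\ell-1}+\operatorname{span}\{E^C_{vw}: C\text{ has level }\ell,\ \{v,w\}\text{ is an input of }C\}\subseteq\mathcal V_\ell.$$

**Lemma 3.3.** *If $\ell$ is a barrier, then $\mathcal W_\ell$ is closed under transposition, entrywise maps, and multiplication on either side by members of $\mathcal V_{\ell-1}$.*

*Proof.* Closure under transposition is clear. Let $C$ have level $\ell$. As $C$ has no anchored pair, each $\hat\chi_v^C$ is a singleton class for $\mathcal V_{\ell-1}$. It is thus an eigenvector of $a$ and $a^T$ for every $a\in\mathcal V_{\ell-1}$. Consequently $aE^C_{vw}$ and $E^C_{vw}a$ are multiples of $E^C_{vw}$. Since $\mathcal V_{\ell-1}$ is an algebra, the assertion on products follows.

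Each spanning matrix of $\mathcal W_\ell$ is supported on one block, where it is a multiple of a matrix with entries $\pm1$. We claim that on each block these sign matrices form a group under $\circ$.

On a block $(v,v)$ they are the matrices $\chi\chi^T$ for all characters $\chi$ of $\Gamma_v$. If $\{v,w\}$ is a pair that is not a joint, their labels $s$ form the set $\{0\}$ or $\{0,C\}$. Finally, let $\{v,w\}=J=C\cap C'$ join levels $i$ and $i+1$. The labels form $\{0,J,C,C'\}$ if $i<\ell$. By (N2), they form $\{0,J\}$ if $i\ge\ell$. Since $\chi^J=\chi^C\chi^{C'}$ at both nodes, we have a group in every case.

Thus $\mathcal W_\ell$ contains $ee^T$ and is closed under $\circ$, and so under polynomial entrywise maps. Any function $\varphi$ agrees with a polynomial on the finitely many points where it is evaluated. □

We can now bound the progress of the scheme: a round passes at most one barrier.

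**Theorem 3.1.** *Suppose that (3) holds and that $\ell_1<\dots<\ell_k$ are barriers. Let $n_C$ be the number of pairs in $C$ that are not anchored. Then every $x\in\mathcal R_k$ satisfies*

$$\|x-x_*\|^2\ge2\sum_{\operatorname{level}(C)>\ell_k}n_Ca_C^2. \tag{6}$$

*If also $x\succeq0$, then*

$$f(x)-f_*\ge\tfrac12\sum(a_C-a_{C'})^2, \tag{7}$$

*where the sum is over the joints $C\cap C'$ whose two cells both have level above $\ell_k$.*

*Proof.* Put $\ell_0=0$. If $\mathcal R_{t-1}\subseteq\mathcal V_{\ell_{t-1}}$, then $\mathcal R_{t-1}\subseteq\mathcal V_{\ell_t-1}$, and Lemma 3.3 gives $\mathcal L_t\subseteq\mathcal W_{\ell_t}$. Lemma 3.2 then gives $\mathcal R_t\subseteq\mathcal V_{\ell_t}$. By induction, $x\in\mathcal V_{\ell_k}$.

Let $C$ have level above $\ell_k$, and let $\{v,w\}\subseteq C$ be a pair that is not anchored. By (N2), $E^C_{vw}$ and $E^C_{wv}$ are orthogonal to $\mathcal V_{\ell_k}$. Both therefore have coefficient $a_C$ in $x_*-x$. This proves (6).

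Each joint in (7) gives two planes $\operatorname{span}\{E^C_{vw},E^{C'}_{vw}\}$, one for each order of its nodes. These planes are mutually orthogonal. By (2), they are invariant under $\mathcal Q$, which is self-adjoint and positive semidefinite on $\mathbb R^{n\times n}$. Each plane contributes

$$\lambda_+(a_C^2+a_{C'}^2)-2\lambda_-a_Ca_{C'}\ge\tfrac12(a_C-a_{C'})^2$$

to $\langle x-x_*,\mathcal Q(x-x_*)\rangle$, and their common orthogonal complement contributes a nonnegative amount. Now (7) follows from (5). □

## 4 Lower complexity bounds

It remains to find networks with many barriers on which (3) holds with slowly decreasing $a_C$. For a set $S$ of pairs in a cell, let $\Lambda_S$ be its Laplacian, so that $y^T\Lambda_Sy=\sum_{\{v,w\}\in S}(y_v-y_w)^2$.

Both examples use cells of $2m$ nodes, divided into two *sides* of size $m$. Let $\Lambda_{\rm cross}$ and $\Lambda_{\rm same}$ be the Laplacians of the pairs with nodes on different sides and on the same side, respectively. If $\sigma$ equals $1$ on one side and $-1$ on the other, then comparison of entries gives

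$$\Lambda_{\rm cross}-\Lambda_{\rm same}=\sigma\sigma^T\succeq0. \tag{8}$$

### 4.1 Example 1: instances of polynomial order

Let $k\ge1$, $0<\delta\le1$ and $0\le\alpha\le\delta/8$. Let $m$ be the power of two with $8/\delta\le m<16/\delta$, and put

$$\nu=m(m-1),\qquad N=3(k+m),\qquad\rho=1/(1+\delta).$$

At each of the levels $0,3,\dots,N$ we place one *main cell* with two sides of size $m$. These cells are disjoint. In each of them, choose a perfect matching between the sides and declare its pairs idle. There remain $\nu$ cross pairs and $\nu$ same-side pairs. The remaining cross pairs at level $0$ and the same-side pairs at level $N$ are anchored.

For $\ell=0,3,\dots,N-3$, choose a bijection from the same-side pairs at level $\ell$ to the non-idle cross pairs at level $\ell+3$. Whenever $\{v,w\}$ is sent to $\{v'',w''\}$, create two new nodes $v',w'$ and two *relay cells*: $\{v,w,v',w'\}$ at level $\ell+1$, and $\{v',w',v'',w''\}$ at level $\ell+2$. In the first, $\{v,v'\}$ and $\{w,w'\}$ are anchored, while $\{v,w'\}$ and $\{w,v'\}$ are idle. The second is labelled in the same way, with one prime added to every node.

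Conditions (N1) and (N2) hold by construction. There are $\nu$ joints between any two consecutive levels, and the levels $3,6,\dots,N-3$ are barriers.

To meet (N3), give each new node the group $\{\pm1\}^2$ and assign one coordinate to each of its two cells. Give each node of a main cell a group of order $4m$, and assign the first coordinate to the main cell. At most $2(m-1)$ relay cells contain this node. Assign to them distinct nontrivial characters of the other coordinates, of which there are $2m-1$. Every joint at this node involves the main cell, so (N3) holds. The resulting order is

$$n=8m^2(k+m+1)+8\nu(k+m)\le16m^2(k+m+1). \tag{9}$$

**Lemma 4.1.** *Let $a_C=\rho^\ell$ for cells of level $\ell$. Then there are matrices $Z^C$ satisfying (3) for which $\|u-x_*\|^2\le45\nu/(1-\rho^2)$.*

*Proof.* Condition (3) requires the entries of $Z^C/a_C$ to be $-F$ on inputs, $G$ on outputs and $\alpha^2$ on idle pairs, where

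$$F=\lambda_-\delta-\alpha^2,\qquad G=\frac{\lambda_-\delta}{1+\delta}+\alpha^2.$$

Put $\eta=\delta/2$. Since $\alpha^2\le\delta^2/64$ and $63/128\le\lambda_-\le1/2$, we have $F\le\eta$ and

$$F-(1+\eta)(G+2\alpha^2)=\frac{\lambda_-\delta^2}{2(1+\delta)}-\Big(4+\frac{3\delta}2\Big)\alpha^2\ge\Big(\frac{63}{512}-\frac{44}{512}\Big)\delta^2>0. \tag{10}$$

In particular, $0<G<F\le1/2$. From $F-G=\lambda_-\delta^2/(1+\delta)-2\alpha^2$ we also get

$$\frac{\lambda_-\delta^2}4\le F-G\le\frac{\delta^2}{2(1+\delta)}. \tag{11}$$

For a relay cell with input $\{v,w\}$ and output $\{v',w'\}$, set

$$Z^C/a_C=F\Lambda_{\rm input}-G\Lambda_{\rm output}-\alpha^2\Lambda_{\rm idle}+2\Lambda_{\rm anchored}.$$

With $p=y_v-y_w$, $r_1=y_{v'}-y_v$ and $r_2=y_w-y_{w'}$, its quadratic form is

$$Fp^2-G(p+r_1+r_2)^2-\alpha^2(p+r_1)^2-\alpha^2(p+r_2)^2+2(r_1^2+r_2^2).$$

Each of the three subtracted squares is at most $(1+\eta)\big(p^2+2(r_1^2+r_2^2)/\eta\big)$. By (10) and $F\le\eta$, the form is nonnegative. Two diagonal entries of $Z^C/a_C$ lie in $[0,5/2]$ and the other two lie in $[0,2]$. Hence

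$$\|D^C\|^2/a_C^2\le8+4\cdot2^2+2(5/2)^2+2\cdot2^2<45.$$

For a main cell, set

$$Z^C/a_C=F\Lambda_{\rm cross}-G\Lambda_{\rm same}-(F+\alpha^2)\Lambda_{\rm idle}.$$

On $e^\perp$, the eigenvalues of $\Lambda_{\rm cross}$ are at least $m$ and those of $\Lambda_{\rm idle}$ are at most $2$. Thus $\Lambda_{\rm idle}\preceq(2/m)\Lambda_{\rm cross}$. By (8), (11) and $m\ge8/\delta$,

$$Z^C/a_C\succeq(F-G-2\lambda_-\delta/m)\Lambda_{\rm cross}\succeq0.$$

The diagonal entries of $Z^C/a_C$ equal $(m-1)(F-G)-\alpha^2$. They are at most $4$, by (11) and $m<16/\delta$. The off-diagonal entries of $D^C/a_C$ have absolute value at most $1$. Since $m\ge8$,

$$\|D^C\|^2/a_C^2\le2m(2m-1)+32m\le9\nu.$$

In both cases $Z^C$ has the required entries and $Z^Ce=0$. Each level consists of one main cell or $\nu$ relay cells, so level $\ell$ contributes at most $45\nu\rho^{2\ell}$ to $\sum_C\|D^C\|^2$. Summation over $\ell$ completes the proof. □

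**Theorem 4.1.** *Let $k\ge1$, $0<\delta\le1$ and $0\le\alpha\le\delta/8$. There is an instance of (P) with $H_{ij}\in\{\alpha,1\}$ and $n=O(\delta^{-2}(k+\delta^{-1}))$, and a solution $x_*\ne u$, such that every $x\in\mathcal R_k$ satisfies*

$$\|x-x_*\|\ge\frac{\|u-x_*\|}{5(1+\delta)^{3k+2}},$$

*and every positive semidefinite $x\in\mathcal R_k$ satisfies*

$$f(x)-f_*\ge\frac{\delta^2\|u-x_*\|^2}{96(1+\delta)^{6k+4}}.$$

*Proof.* The bound on $n$ is (9). Apply Theorem 3.1 with $\ell_t=3t$, and let $S=\nu\sum_{\ell=3k+2}^N\rho^{2\ell}$. Every positive level has $\nu$ inputs, and $\rho^{\ell-1}-\rho^\ell=\delta\rho^\ell$. Hence (6) gives $\|x-x_*\|^2\ge2S$, and (7) gives $f(x)-f_*\ge\delta^2S/2$.

The sum defining $S$ has $3m-1$ terms, and $\rho^{2(3m-1)}\le1/(1+5m\delta)\le1/41$. By Lemma 4.1,

$$S\ge\frac{40}{41}\cdot\frac{\nu\rho^{6k+4}}{1-\rho^2}\ge\frac{\rho^{6k+4}}{48}\|u-x_*\|^2.$$

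Both inequalities follow. □

**Corollary 4.1.** *Let $k\ge1$.*

*(a) There is an instance with $H_{ij}\in\{0,1\}$, $n=O(k^3)$ and $R>0$ such that*

$$f(x)-f_*\ge\frac{R^2}{6400(k+1)^2}\qquad\text{for all positive semidefinite }x\in\mathcal R_k.$$

*(b) For $0<\alpha\le1/8$, there is an instance with $H_{ij}\in\{\alpha,1\}$, $n=O(\alpha^{-2}(k+\alpha^{-1}))$ and $R>0$ such that*

$$\|x-x_*\|\ge\tfrac15\exp\big(-8\alpha(3k+2)\big)R\qquad\text{for all }x\in\mathcal R_k.$$

*Proof.* For (a), take $\alpha=0$ and $\delta=1/(3k+2)$. Then $(1+\delta)^{6k+4}\le\exp(2)$, and $96\cdot9\cdot\exp(2)<6400$. For (b), take $\delta=8\alpha$. In both cases $R>0$, since $u\in\mathcal R_k$ and Theorem 4.1 shows that $\mathcal R_k$ contains no solution. □

**Remark 4.1.** These bounds do not require $\operatorname{diag}(x)=e$. They therefore apply to iterates in $\mathcal R_k$ that violate the linear constraints, as those of [7, Algorithm 2] may. By (5), they also hold for the H-weighted projection onto the semidefinite cone, $\min\{f(x):x\succeq0\}$.

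### 4.2 Example 2: the exact linear rate

The relay cells allow a round to advance three levels, and their idle pairs cause a further loss. We now remove both, at the price of a much larger order $n$.

Let $N\ge3$, let $m\ge2$ be a power of two, and let $W$ be the coordinate space over $\mathbb F_2$ with $2m$ elements. Let $W^+$ consist of the $m$ vectors with first coordinate $1$, and $W^-$ of the $m-1$ nonzero vectors with first coordinate $0$. The node set is $V=W^{\otimes(N+1)}$. For $0\le j\le N+1$, put

$$S_j=\{p_0\otimes\dots\otimes p_N:\ p_i\in W^-\text{ for }i<j,\ \ p_i\in W^+\text{ for }i\ge j\}.$$

The cells of level $j\in\{0,\dots,N\}$ are the cosets of the subspaces

$$p_0\otimes\dots\otimes p_{j-1}\otimes W\otimes p_{j+1}\otimes\dots\otimes p_N,\qquad p_i\in W^-\ (i<j),\quad p_i\in W^+\ (i>j). \tag{12}$$

Each cell splits into two sides of size $m$, according to the first coordinate of the free factor. The difference of a cross pair lies in $S_j$, and that of a same-side pair lies in $S_{j+1}$.

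Pairs with difference in $S_0$ or $S_{N+1}$ are anchored, and there are no idle pairs. We give $\Gamma_v$ one coordinate for each cell $C\ni v$, and take that coordinate as $\chi_v^C$.

**Lemma 4.2.** *These data form a network in which the levels $1,\dots,N-1$ are barriers. The inputs of a cell of positive level are its cross pairs, and the outputs of a cell of level below $N$ are its same-side pairs. The number of cells of level $j$ is $c\theta^j$, where $\theta=1-1/m$ and $c$ does not depend on $j$.*

*Proof.* Over $\mathbb F_2$, a nonzero elementary tensor determines its factors. Hence the sets $S_j$ are disjoint, and two distinct subspaces (12) of the same level meet only in $0$. Two subspaces of different levels share at most one nonzero vector, because each factor is fixed by at least one of them. Thus two distinct cells share at most two nodes.

A vector of $S_j$ lies in exactly one subspace of level $j$ if $j\le N$, in exactly one of level $j-1$ if $j\ge1$, and in no other. This proves (N1) and the description of inputs and outputs.

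Anchored pairs occur only at levels $0$ and $N$, and in a cell of level $N$ they form two complete graphs. This gives (N2) and the assertion on barriers. Condition (N3) holds because the $\chi_v^C$ are different coordinates and two cells share at most one joint. Finally, there are $(m-1)^jm^{N-j}$ subspaces of level $j$, each with $|V|/(2m)$ cosets. □

To state the result, define the worst-case errors

$$\varepsilon_k=\sup_{0\le H_{ij}\le1}\ \inf_{x\in\mathcal R_k\cap\Omega}\frac{f(x)-f_*}{R^2},\qquad d_k(\alpha)=\sup_{\alpha\le H_{ij}\le1}\ \inf_{x\in\mathcal R_k}\frac{\|x-x_*\|}{R}.$$

Each supremum runs over all orders $n$ and all instances with the indicated weights and $R>0$.

**Theorem 4.2.** *For all $k\ge1$ and $0<\alpha<1$, with $q=(1-\alpha)/(1+\alpha)$,*

$$\frac1{18(k+4)^2}\le\varepsilon_k\le\frac2{(k+1)^2},\qquad q^{k+1}\le d_k(\alpha)\le\Big(1+\frac1\alpha\Big)q^k.$$

*In particular, $d_k(\alpha)^{1/k}\to q$ as $k\to\infty$.*

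*Proof.* The upper bounds are Lemma 2.2. For the lower bounds, take the network of Lemma 4.2 with $N\ge k+2$, and define

$$a_j=q^j,\quad F_j=\alpha q^j\quad\text{if }\alpha>0;\qquad\quad a_j=\frac{N+1-j}{N+1},\quad F_j=\frac1{2(N+1)}\quad\text{if }\alpha=0.$$

In both cases, for $0\le j\le N$,

$$\lambda_-a_{j-1}-\lambda_+a_j=F_j=\lambda_+a_j-\lambda_-a_{j+1},\qquad0<F_j\le a_j\le1.$$

For a cell of level $j$, set $a_C=a_j$ and $Z^C=F_j\sigma\sigma^T$. This matrix has entries $-F_j$ on cross pairs and $F_j$ on same-side pairs, so (3) holds. Every entry of $D^C$ has absolute value at most $a_j$. Hence

$$R^2\le4m^2c\sum_{j=0}^Na_j^2. \tag{13}$$

We apply Theorem 3.1 with $\ell_t=t$. The right-hand side of (7) is positive, so $u$ is not a solution and $R>0$.

First let $\alpha>0$. At levels $k+1,\dots,N-1$ we have $n_C=m(2m-1)$. By (6) and (13),

$$d_k(\alpha)^2\ge\Big(1-\frac1{2m}\Big)\theta^N\,\frac{\sum_{j=k+1}^{N-1}q^{2j}}{\sum_{j=0}^Nq^{2j}}.$$

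Letting $m\to\infty$ and then $N\to\infty$ gives $d_k(\alpha)\ge q^{k+1}$.

Now let $\alpha=0$. There are $m^2c\theta^{j+1}$ joints between levels $j$ and $j+1$. For $x\in\mathcal R_k\cap\Omega$, (7) and (13) give

$$f(x)-f_*\ge\frac{m^2c\,\theta^N(N-k-1)}{2(N+1)^2},\qquad R^2\le\frac{4m^2c\,(N+2)^3}{3(N+1)^2}.$$

Letting $m\to\infty$, we obtain

$$\varepsilon_k\ge\frac{3(N-k-1)}{8(N+2)^3}.$$

Let $K$ be the even member of $\{k+3,k+4\}$, and choose $N+2=3K/2$. Then $N-k-1\ge K/2$, and therefore $\varepsilon_k\ge1/(18K^2)\ge1/(18(k+4)^2)$. □

**Remark 4.2.** To guarantee $f(x)-f_*\le\varepsilon R^2$ with $x\in\Omega$ in all dimensions, a method covered by Scheme 1 needs at least $(18\varepsilon)^{-1/2}-4$ rounds. The exact APG method needs at most $\lceil(2/\varepsilon)^{1/2}\rceil$, which is asymptotically six times as many. We have not determined the exact constant. The hard instances depend on $k$, so the results are consistent with fast local convergence of Newton methods on a fixed instance.
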